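\documentclass{article}
\usepackage{times}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newcommand{\alg}{\textsc{Perch}}
\newcommand{\cstar}{\mathcal{C}^\star}
\newcommand{\pstar}{\mathcal{P}^\star}
\newcommand{\Tcal}{\mathcal{T}}

\title{An Insertion Sort Proof of Perfect Dendrogram Purity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online clustering algorithm \alg{} places each new point beside its
nearest neighbor in a tree and then repairs the tree by rotations. Kobren,
Monath, Krishnamurthy and McCallum showed that, on separable data, this
procedure attains perfect dendrogram purity in every arrival order. We give a
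short and complete proof of their theorem. When the tree is written as a list
of subtrees, adding a point is one pass of insertion sort. Membership in a
fixed cluster labels the list with zeros and ones, and the theorem amounts to
the statement that a sorted list stays sorted. The proof needs less than
separability: it recovers every set whose members are each closer to all the
other members than to any outsider, whatever the rest of the data looks like.
\end{abstract}

\section{Introduction}

Hierarchical clustering is often applied to data that arrives one point at a
time, so that a tree must be built before the clusters are apparent. Kobren,
Monath, Krishnamurthy and McCallum~\cite{kobren} designed \alg{} for this
setting. It attaches each point greedily and corrects the placement with local
\emph{rotations}. Their main theorem says that these corrections suffice on
separable data: in any arrival order, the final tree has \emph{dendrogram
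purity} 1.

The original argument is a proof sketch that follows pure subtrees through a
sequence of rotations. The later analysis of
\textsc{Grinch}~\cite{grinch}, an extension of \alg{}, does so in more detail
and in a more general model, using two invariants. Both must account for a tree
whose shape changes at each step.

This paper replaces the tree with a list. The subtrees hanging off the path from
the nearest neighbor to the root are never altered during an insertion, and
neither is their order. A rotation just moves the new point one place along
this list. Correctness then reduces to two comparisons between a zero and a
one, each of which is an instance of the separation inequality. The proof uses
no outside result, and it establishes the theorem for the same algorithm under
a weaker hypothesis.

\section{The Clustering Problem}

Let $X$ be a finite dataset, in which repeated observations count as distinct
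points, and let $\cstar$ be a partition of $X$ into ground truth clusters. We
write $\delta(p,q)$ for the distance from $p$ to $q$. In~\cite{kobren} this is
the Euclidean distance; here it may be any real-valued function.

\begin{definition}[Cluster tree]
A \textbf{cluster tree} on $X$ is a rooted tree whose leaves are the points of
$X$ and whose internal nodes have two children each. We identify a node with
the set of leaves below it. The \textbf{aunt} of a node is the sibling of its
parent.
\end{definition}

Let $\pstar$ be the set of pairs of points that share a ground truth cluster,
and let $\cstar(p)$ be the cluster of $p$.

\begin{definition}[Dendrogram Purity~\cite{heller}]
The \textbf{dendrogram purity} of a cluster tree $\Tcal$ is
\[
\texttt{DP}(\Tcal)=\frac{1}{|\pstar|}\sum_{(p,q)\in\pstar}
\frac{|\texttt{LCA}(p,q)\cap\cstar(p)|}{|\texttt{LCA}(p,q)|},
\]
where $\texttt{LCA}(p,q)$ is the smallest node containing $p$ and $q$.
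\end{definition}

\section{Tree Construction}

We state the assumption and the algorithm of~\cite{kobren}, rewrite the
algorithm as an operation on lists, and prove the theorem.

\subsection{Preliminaries}

\begin{assumption}[Separability~\cite{kobren}]
$X$ is \textbf{separable} with respect to $\cstar$ if
$\delta(p,q)<\delta(p',q')$ whenever $(p,q)\in\pstar$ and
$(p',q')\notin\pstar$.
\end{assumption}

We need this inequality only for $p=p'$, and only for one cluster at a time.
That gives the following classical notion.

\begin{definition}[Nice set~\cite{apresjan,balcan,ackerman}]
A nonempty set $C\subseteq X$ is \textbf{nice} in $X$ if
\[
\delta(p,q)<\delta(p,z)
\qquad\text{for all distinct } p,q\in C \text{ and all } z\in X\setminus C.
\]
\end{definition}

Under separability, every ground truth cluster is nice.

\subsection{The Algorithm and Masking}

\begin{definition}[Masking~\cite{kobren}]
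\label{def:mask}
A node $V$ with sibling $V'$ and aunt $A$ is \textbf{masked} if some $p\in V$
satisfies
\[
\min_{z\in A}\delta(p,z)<\max_{y\in V'}\delta(p,y).
\]
A node without an aunt is not masked.
\end{definition}

The \emph{greedy algorithm with masking-based rotations} starts with the first
point as a single leaf and adds each later point by
Algorithm~\ref{alg:insert}.\footnote{The loop is the procedure
\texttt{RotateRec} of~\cite{kobren}. After a rotation, that procedure moves to
the parent of the node just tested, which is the new sibling of $x$. One
sentence in Section~3.3 of~\cite{kobren} names the new sibling of $\ell$
instead. We follow the pseudocode, which agrees with the proof sketch there and
with the loop in~\cite{grinch}.}

\begin{algorithm}[h]
\caption{\texttt{Insert}$(x,\Tcal)$}
\label{alg:insert}
\begin{algorithmic}
\STATE Choose a leaf $\ell$ of $\Tcal$ minimizing $\delta(x,\ell)$, breaking ties arbitrarily.
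\STATE \texttt{Split}: replace $\ell$ by a new node with children $\ell$ and $x$.
\WHILE{the sibling of $x$ is masked}
\STATE \texttt{Rotate}: exchange $x$ with its aunt.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Rotations as Insertion Sort}

For disjoint trees $B_0,\dots,B_k$, called \emph{blocks}, let the list
$[B_0,\dots,B_k]$ denote the tree obtained by joining $B_0$ with $B_1$, the
result with $B_2$, and so on. Its nodes are the nodes of the blocks and the
\emph{prefixes} $B_0\cup\dots\cup B_i$. Any cluster tree can be written as
$[\ell,A_1,\dots,A_m]$, starting from any leaf $\ell$: take $A_1,\dots,A_m$ to
be the siblings met on the way from $\ell$ to the root. The nodes that contain
$\ell$ are then exactly the prefixes.

\begin{fact}
\label{fact:list}
Let $\ell$ be the leaf chosen for $x$, and write $\Tcal=[\ell,A_1,\dots,A_m]$.
Algorithm~\ref{alg:insert} forms the list $[\ell,x,A_1,\dots,A_m]$ and moves $x$
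to the right. The point $x$ passes the next block $A$ if
\begin{equation}
\label{eq:pass}
\delta(p,z)<\delta(p,x)
\quad\text{for some point $p$ to the left of $x$ and some $z\in A$,}
\end{equation}
and it halts when \eqref{eq:pass} fails or the list ends.
\end{fact}

\begin{proof}
\texttt{Split} puts $x$ directly after $\ell$. Wherever $x$ stands after
$\ell$, its sibling is the prefix to its left and its aunt is the next block,
if there is one. So \texttt{Rotate} swaps $x$ with that block, and
\eqref{eq:pass} is Definition~\ref{def:mask} with $V'=\{x\}$.
\end{proof}

The second sentence of the next result is Theorem~1 of~\cite{kobren}.

\begin{theorem}
\label{thm:main}
In any arrival order, the greedy algorithm with masking-based rotations builds
a tree in which every nice subset of $X$ is a node. In particular, if $X$ is
separable with respect to $\cstar$, this tree has dendrogram purity 1.
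\end{theorem}

\begin{proof}
We use induction on $|X|$. Singletons are always nodes, so let $C$ be nice with
$|C|\ge2$. Let $x$ be the last point to arrive, $\ell$ its chosen nearest
neighbor, and $\Tcal=[\ell,A_1,\dots,A_m]$ the tree before its arrival. The set
$C\setminus\{x\}$ is nice in $X\setminus\{x\}$, so it is a node of $\Tcal$.

If $\ell\notin C$, then $x\notin C$, since the nearest neighbors of a member of
$C$ lie in $C$. Thus $C$ is a node of some block $A_i$, and blocks do not
change.

If $\ell\in C$, then $C\setminus\{x\}$ is a prefix. Label each block, and also
$x$, with $0$ if it lies inside $C$ and with $1$ if it lies outside. The old
list is sorted: it reads $0\cdots0\,1\cdots1$, possibly with no ones. Because
$C$ is nice:
\begin{itemize}
\item if $x$ is a $1$, it passes every $0$, since \eqref{eq:pass} holds with
$p=\ell$;
\item if $x$ is a $0$, it cannot pass the first $1$, since there every choice
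in \eqref{eq:pass} has $p,x\in C$ and $z\notin C$.
\end{itemize}
So the new list is sorted too. Its zeros form a prefix, and hence $C$ is a node.

Under separability, each ground truth cluster is therefore a node. It contains
the \texttt{LCA} of any two of its points, so every term in the average
defining \texttt{DP} equals 1.
\end{proof}

The proof never has to locate the final position of $x$. A comparison between
equal labels may go either way, because the swap leaves the string of labels
unchanged.

\section{Scaling}

Theorem~\ref{thm:main}, like the original, concerns exact nearest neighbors and
the exact masking test. We make no claim about the bounding box and beam search
approximations of~\cite{kobren}. The proof does extend to two other ways of
saving time.

\subsection{Cheaper Tests}

\begin{fact}
Let $V$ and $A$ denote the sibling and aunt of $x$. Theorem~\ref{thm:main}
remains true if masking is replaced by any test that rotates when
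$\delta(p,z)<\delta(p,x)$ for all $(p,z)\in V\times A$, and halts when
$\delta(p,z)>\delta(p,x)$ for all $(p,z)\in V\times A$.
\end{fact}

\begin{proof}
The test is used only in the two bullet points. In both, all blocks to the left
of $x$ are zeros, so $V\subseteq C$. Niceness then gives the required strict
inequality for every pair $(p,z)\in V\times A$.
\end{proof}

For example, one may compare $\delta(\ell,x)$ with $\delta(\ell,z)$ for a single
arbitrary $z\in A$. This takes one new distance evaluation per test.

\subsection{Balance Rotations}

To keep its tree shallow, \alg{} performs further rotations after each
insertion. Each one exchanges the sibling and the aunt of some masked node. The
argument of \cite[Section~4.1]{kobren} that these are harmless carries over to
nice sets.

\begin{fact}
Theorem~\ref{thm:main} remains true if each insertion is followed by any finite
sequence of rotations at masked nodes.
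\end{fact}

\begin{proof}
A rotation at $V$, with sibling $V'$ and aunt $A$, replaces the node $V\cup V'$
by $V\cup A$ and keeps all other nodes. If $V$ is masked, then
$\delta(p,z)<\delta(p,y)$ for some $p\in V$, $y\in V'$ and $z\in A$, so
$V\cup V'$ is not nice in the current dataset. No nice set is lost, and the
induction continues.
\end{proof}

\section{Related Work}

The closest work consists of two earlier analyses of rotations. We discuss
these first, and then the sources of the other ideas used above.

The algorithm, the purity theorem and the induction on arrivals are due to
Kobren et al.~\cite{kobren}. Their sketch assumes that the whole tree is pure
and asks whether the cluster of $x$ has appeared before. It argues that $x$
stays in the pure subtree of its nearest neighbor if so, and asserts that $x$
is lifted out of that subtree if not. Our two comparisons are the counterparts
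of these two claims. Completing the sketch as written involves three further
steps: deducing from purity that each cluster occupies a subtree, showing that
masking persists until $x$ has been lifted out, and checking that all other
clusters survive, including during the rotations that come afterwards. Our
induction hypothesis removes the first step. The list reduces the second to the
single witness $p=\ell$. The third becomes the observation that blocks do not
change and that swapping two ones keeps a list sorted.

Monath et al.~\cite{grinch} add grafting and restructuring operations and prove
a recovery theorem for linkage functions under \emph{model-based separation}.
Their proof maintains two invariants, strong connectivity and completeness,
relative to a latent graph. It covers chain-shaped clusters, which ours does
not. They also remark that rotations suffice for clique-shaped clusters, which
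they identify with strict separation. So the idea that rotations succeed under
this weaker hypothesis is already present in their work, and our contribution
is the proof.

Nice sets go back to Apresjan~\cite{apresjan}. Partitions into such sets are
called strictly separated by Balcan et al.~\cite{balcan} and nice by Ackerman
and Dasgupta~\cite{ackerman}. Offline, single linkage recovers all of
them~\cite{bryant,balcan}; see~\cite{dreveton,kuroda} for recent treatments.
The impossibility result of~\cite{ackerman} for incremental recovery assumes
bounded memory, and so does not apply to a tree that stores every point.

The decomposition of a tree into the siblings along the path from the nearest
neighbor appears in the OHAC algorithm of Rajagopalan et al.~\cite{ohac}, which
reclusters these subtrees agglomeratively. Emamjomeh-Zadeh and
Kempe~\cite{kempe} draw an analogy with insertion sort for a different
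algorithm, which learns a hierarchy from ordinal queries. Rotations are the
nearest neighbor interchanges of phylogenetics, applied to online clustering by
Arslan and Koditschek~\cite{arslan}, who also describe a move as the replacement
of one node. Finally, labeling by zeros and ones is borrowed from the zero-one
principle for sorting networks~\cite[Section~5.3.4]{knuth}, although we do not
use the principle itself.

\section{Conclusion}

An insertion with masking-based rotations is a pass of insertion sort over the
subtrees along one path. For any nice set containing the nearest neighbor, the
pass keeps members ahead of non-members, and every other nice set is a singleton
or lies in an untouched block. This proves the purity theorem of Kobren et al.,
and shows that the same tree contains all nice sets at once.

\end{document}
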